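# Adding Up Surrogates Across Protected Groups: A Cross-Level Approach to Clustered Conformal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate-assisted clustered conformal inference pools protected groups whose entire score distributions are close, but it uses that closeness at one quantile level only. We ask what the other levels are worth. With labeled scores alone they are worth nothing to first order; with surrogates they can change the rate of convergence. We determine the exact local minimax coverage error in a cluster of given Kolmogorov–Smirnov diameter, under unknown covariate shift. Our procedure, Cross-Level Clustered Conformal Inference (CLCCI), approaches this bound as its grid of levels is refined. When labels are missing completely at random within groups, we quantify the gain sharply. If a surrogate explains a fraction θ of the variance of the coverage indicator, single-level pooling multiplies the label count by at most 1/(1−θ). Across levels, every unlabeled subject can be worth θ labels. We exhibit two groups with arbitrarily weak surrogates for which a finite-sample valid rule overcovers by O(log n/n) with n labels, while every valid rule relying only on a shared target quantile overcovers by order n^{−1/2}. Finally, when one group carries the surrogate, we identify the optimal variance with a crossing probability of a Gibbs sampler. This shows that the gain is unbounded even for Gaussian surrogates.

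## 1. Introduction

A prediction set used in medicine should reach its nominal coverage in every protected group. Calibrating each group separately (Vovk, 2012) is noisy when the primary outcome is rarely measured. Gao, Gilbert & Han (2025) combine two remedies in their procedure SAGCCI. Following Ding et al. (2023), they cluster groups with similar score distributions. They then estimate a threshold for each cluster with an efficient influence function (EIF) that uses surrogate outcomes from unlabeled subjects.

The two steps use different information. Clusters are formed from several quantiles and justified by a bound on the Kolmogorov–Smirnov (KS) distance, but the estimating equation involves only the target level. *Is the agreement between the groups at the other levels worth anything?*

One might expect not, since coverage depends only on whether a score falls below the threshold. However, the coverage indicator can be split into a sum of functions of the score, one for each group. If the groups share a score distribution, each piece can be averaged in its own group, and each group can be given a piece that its surrogate predicts well. No group needs to predict the indicator itself.

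**Our contributions.**

1. *Optimal calibration.* We find the smallest achievable coverage error for a given KS tolerance, together with a matching procedure (Theorem 4.3). We also give exact conditions under which borrowing, and borrowing across levels, help (Corollary 4.4).
2. *The value of a surrogate.* We prove sharp bounds on the effective sample size of a cluster. At label rate $\ell$, the best single-level pooling can lose a factor $(1+\ell)^2/(4\ell)$, and no more (Theorem 5.1).
3. *A faster rate.* We prove a finite-sample separation between $n^{-1}\log n$ and $n^{-1/2}$ (Theorem 5.2).
4. *A closed form.* We express the optimal variance as a crossing probability and deduce a geometric-mean law for the number of labels (Theorem 5.3).

## 2. Related work in surrogates and pooling

Yang et al. (2024) and Gao et al. (2025) calibrate conformal thresholds through influence functions. More recently, Wang et al. (2026) identified the optimal moment function for semi-supervised calibration, and Pournaderi (2026) studied efficient thresholds under covariate shift. Their efficient corrections predict the coverage indicator at the target level within one population. Bashari et al. (2025) borrow from auxiliary scores and bound the coverage lost when those scores are unrepresentative. We are not aware of earlier work on what the remaining levels of a cluster contribute when surrogates are present.

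Our tools come from several sources. Efficient estimation with marginal information goes back at least to Bickel et al. (1991). Berrett (2024) and Graham et al. (2024) give general projection characterizations for incomplete and fused data, and our formula (5) is of that kind. The duality behind Theorem 4.3 follows Donoho (1994). Armstrong & Kolesár (2021) use it for finitely many approximately valid moments, where an $\ell_1$ penalty also appears. The link between explained variance and Gibbs-sampler autocovariance is due to Liu et al. (1994). The main new conclusions are the sharp bounds, the rate separation and the crossing formula of Section 5.

## 3. Preliminaries

### 3.1. Notations

Fix one cluster of $M\ge2$ groups and a group $z$ in it. Each subject has a group $Z$, covariates $X$, surrogates $S$ and a primary outcome $Y$. Write $W=(X,S)$. The outcome is observed in the source data ($D=1$) and missing in the target data ($D=0$). We observe $N$ independent copies of $(Z,W,D,DY)$, with empirical measure $\mathbb P_N$.

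Let $e=P(D=1\mid Z,X)$, $\pi=(1-e)/e$ and $p_j=P(Z=j,D=0)$. The law of $(W,Y)$ given $Z=j$ and $D=0$ is $P_j$, with expectation $E_j$.

### 3.2. Thresholds and group coverage

The score $R=R(W,Y)$ is a fixed function, trained on separate data. It may ignore $S$, as it must if predictions are issued before the surrogate is measured. Let $F_j$ be its distribution function under $P_j$. The *KS diameter* of the cluster is $\max_{j,k}\|F_j-F_k\|_\infty$.

A *rule* is a possibly randomized, data-dependent threshold $\hat r$. The set $\{y:R(W,y)\le\hat r\}$ has coverage $F_z(\hat r)$ in group $z$. Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2)$, and put $v=\alpha(1-\alpha)$ and $q=\Phi^{-1}(1-\delta)$. A rule is *valid* over a class of laws if
$$P\{F_z(\hat r)\ge1-\alpha\}\ge1-\delta$$
for every law in the class.

## 4. Cross-level clustered conformal inference (CLCCI)

### 4.1. Assumptions

We impose the assumptions of Gao et al. (2025) within each group.

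**Assumption 4.1.** Every group has positive probability, and $c_0\le e\le1-c_0$ for some $c_0>0$.

**Assumption 4.2.** $D\perp(S,Y)\mid Z,X$.

A *reference law* $P_0$ satisfies both assumptions and has $F_1=\dots=F_M=F$ with $F$ continuous. The groups may differ in every other respect, including how their surrogates relate to the score. Population quantities refer to $P_0$ unless stated otherwise. For $u\in(0,1)$, let
$$t_u=\inf\{r:F(r)\ge u\},\qquad h_u=\mathbf 1(\cdot\le t_u)-u,\qquad r_\alpha=t_{1-\alpha},\qquad h=h_{1-\alpha}.$$
The space of mean-zero square-integrable functions of the score is $L_0^2(F)$, with inner product $\langle\cdot,\cdot\rangle$.

### 4.2. Cross-level influence functions

Within group $j$, decompose a function $g(W,Y)$ using
$$g^X=E_j(g\mid X)-E_jg,\qquad g^S=E_j(g\mid W)-E_j(g\mid X),\qquad g^Y=g-E_j(g\mid W).$$
For a function $f$ of the score, define
$$\psi_j(f)=\frac{\mathbf 1(Z=j)}{p_j}\left\{(1-D)f^X+(1-e)f^S+D\pi f^Y\right\}.\tag{1}$$
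For $f=h$ this is the surrogate-assisted EIF of Gao et al. (2025), applied to group $j$ and normalized to the coverage scale.

An *array on* $\mathcal U\subseteq(0,1)$ is a finitely supported family $w=(w_{ju})_{j\le M,\,u\in\mathcal U}$ with $\sum_jw_{ju}=0$ for every $u$. It defines a split of $h$ and an influence function:
$$f_j=\mathbf 1(j=z)h+\sum_uw_{ju}h_u,\qquad \sum_jf_j=h,\qquad \Psi_w=\sum_j\psi_j(f_j).\tag{2}$$
Group-wise calibration is $w=0$. With group-specific nuisance functions, SAGCCI is the split $f_j=(p_j/\sum_kp_k)h$, which uses only $\mathcal U=\{1-\alpha\}$.

For a tolerance $\epsilon=\kappa/\sqrt N$ with $\kappa\ge0$, define
$$s^*(\mathcal U)=\inf_{w\text{ on }\mathcal U}\left\{q\,(E\Psi_w^2)^{1/2}+\frac\kappa2\|w\|_1\right\}.\tag{3}$$

### 4.3. Implementation

Let $m_r=P(R\le r\mid Z,X)$, $\tilde m_r=P(R\le r\mid Z,W)$ and
$$\varphi_{j,r}=\mathbf 1(Z=j)\left[(1-D)m_r+(1-e)(\tilde m_r-m_r)+D\pi\{\mathbf 1(R\le r)-\tilde m_r\}\right].$$

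**Algorithm 1 (CLCCI).** *Input:* the data, a finite grid $\mathcal U$, and $\alpha,\delta,\kappa$.

1. *Training.* Split the data into halves. Fit $e$, $m_r$ and $\tilde m_r$ on each half, and evaluate $\hat\varphi_{j,r}$ on the other half.
2. *Group-wise estimation.* With $\hat p_j=\mathbb P_N\mathbf 1(Z=j,D=0)$, compute
$$\hat F_j(r)=\mathbb P_N\hat\varphi_{j,r}/\hat p_j,\qquad \hat t_u=\inf\{r:\hat F_z(r)\ge u\},$$
$$\hat\psi_{ju}=\{\hat\varphi_{j,\hat t_u}-\mathbf 1(Z=j,D=0)\hat F_j(\hat t_u)\}/\hat p_j.$$
3. *Splitting.* Find the minimizer $\hat w$ and the minimum $\hat s$, over arrays on $\mathcal U$, of the convex criterion
$$q\Big\{\mathbb P_N\Big(\hat\psi_{z,1-\alpha}+\sum_{j,u}w_{ju}\hat\psi_{ju}\Big)^2\Big\}^{1/2}+\frac\kappa2\|w\|_1.$$
4. *Calibration.* Set $\hat r=\inf\{r:\hat F_z(r)+\sum_{j,u}\hat w_{ju}\hat F_j(\hat t_u)\ge1-\alpha\}$.

*Output:* the set $\{y:R(W,y)\le\hat r\}$ for group $z$.

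### 4.4. Theoretical properties

We require the following of each fit, with norms in $L^2(P_0)$.

(A1) $\hat e\in[c,1-c]$ for a constant $c>0$. The functions $\hat m_r$ and $\hat{\tilde m}_r$ take values in $[0,1]$ and are nondecreasing in $r$.

(A2) Under $P_0$, both $\|\hat e-e\|$ and $\sup_r(\|\hat m_r-m_r\|+\|\hat{\tilde m}_r-\tilde m_r\|)$ are $o_P(1)$, and their product is $o_P(N^{-1/2})$.

Let $\mathcal P_N(b,\mathcal U)$ consist of the laws $P$ that satisfy Assumption 4.2 and
$$\|dP/dP_0-1\|_\infty\le b/\sqrt N,\qquad |F_j^P(t_u)-F_k^P(t_u)|\le\kappa/\sqrt N\quad\text{for all }j,k\text{ and }u\in\mathcal U.$$
For $\mathcal U=(0,1)$, the second condition says that the KS diameter is at most $\epsilon$. This is the hypothesis of Lemma 4.3 in Gao et al. (2025).

A sequence of rules has *radius $s$ for $\mathcal U$* if, for every $b$ and both signs,
$$\limsup_{N\to\infty}\ \sup_{P\in\mathcal P_N(b,\mathcal U)}P\left[\pm\sqrt N\{F_z^P(\hat r)-(1-\alpha)\}>s\right]\le\delta.\tag{4}$$

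**Theorem 4.3.** *Let $P_0$ be a reference law.*

*(a) If $\mathcal U$ is finite or equals $(0,1)$, no sequence of rules has radius less than $s^*(\mathcal U)$ for $\mathcal U$.*

*(b) If $\mathcal U$ is finite and (A1)–(A2) hold, Algorithm 1 has radius $s^*(\mathcal U)$ for $\mathcal U$, and hence also for $(0,1)$. Adding $\hat s/\sqrt N$ to the level in Step 4 makes it asymptotically valid over $\mathcal P_N(b,\mathcal U)$.*

*(c) $s^*(\mathcal U)\to s^*((0,1))$ as the mesh of $\mathcal U$ tends to zero.*

Thus (3) is the exact price of sampling error and imperfect clustering combined. The value of the other levels is the difference between $s^*(\{1-\alpha\})$ and $s^*((0,1))$.

Let $V_j=E\psi_j(h)^2$ and $C_j(u)=E\{\psi_j(h_u)\psi_j(h)\}$.

**Corollary 4.4.**

*(a) Borrowing helps, meaning $s^*(\mathcal U)<q\sqrt{V_z}$, if and only if $\kappa<q\sup_{u\in\mathcal U}|C_z(u)|/\sqrt{V_z}$.*

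*(b) For $\kappa=0$, we have $s^*((0,1))=s^*(\{1-\alpha\})$ if and only if the function $C_j(\cdot)/V_j$ is the same for all $j$.*

*(c) If there are no covariates and $S\perp R$ in every group, then $s^*((0,1))=s^*(\{1-\alpha\})$ for every $\kappa$.*

Part (c) explains why the question does not arise in the setting of Ding et al. (2023). With surrogates, groups that differ in their assays or their label rates can violate the condition in (b).

For $\kappa=0$, the best single-level variance is $V^{\rm one}=(\sum_jV_j^{-1})^{-1}$, which is at most the variance of SAGCCI. The best variance over all levels is
$$V^*=\min\Big\{\sum_jE\psi_j(f_j)^2:\ f_j\in L_0^2(F),\ \sum_jf_j=h\Big\}=\Big\langle h,\Big(\sum_j\Sigma_j^{-1}\Big)^{-1}h\Big\rangle,\tag{5}$$
where $\langle f,\Sigma_jf\rangle=E\psi_j(f)^2$ (Appendix A.1). The operator in (5) is a parallel sum in the sense of Anderson & Duffin (1969).

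## 5. The value of a surrogate in a cluster

In this section there are no baseline covariates, so group $j$ is labeled completely at random at some rate $\ell_j$. Covariates that do not affect labeling can be included in $S$. Let $N_j=NP(Z=j)$, $n_j=\ell_jN_j$ and $n=\sum_jn_j$.

The *effective sample sizes* are $n^{\rm one}=Nv/V^{\rm one}$ and $n^*=Nv/V^*$. Each is the number of labeled scores that split conformal prediction would need for the same variance.

### 5.1. Sharp bounds

Let $\theta_j=\mathrm{var}_j\{P_j(R\le r_\alpha\mid S)\}/v$. This is the normalized measure of predictiveness in Corollary 4.5 of Gao et al. (2025). Let $\rho_j$ be the maximal correlation between $S$ and $R$ in group $j$, and put $\lambda=\min_j\{1-(1-\ell_j)\rho_j^2\}$.

Call the surrogates *jointly perfect* if $h=\sum_jf_j$, where $f_j\in L_0^2(F)$ and $f_j(R)$ is $P_j$-almost surely a function of $S$.

**Theorem 5.1.** *Under a reference law, the following hold.*

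*(a) The effective sample sizes satisfy*
$$\sum_j\Big(\frac{1-\theta_j}{n_j}+\frac{\theta_j}{N_j}\Big)^{-1}=n^{\rm one}\ \le\ n^*\ \le\ \sum_j\{(1-\theta_j)n_j+\theta_jN_j\}.$$
*The upper bound is attained with $\theta_j=1/M$, for every $M$, every $\alpha$ and every common label rate.*

*(b) $n^*/n^{\rm one}\le(1+\lambda)^2/(4\lambda)$. Equality is attained by two groups, for every $\alpha$, common label rate and common maximal correlation.*

*(c) Let $\ell_j=\ell\to0$ with all else fixed. Then $n^*/N$ stays bounded away from zero if and only if the surrogates are jointly perfect. In contrast, $n^{\rm one}/N\to0$ unless some $\theta_j=1$.*

At a single level, a group contributes a weighted *harmonic* mean of its labeled and total sample sizes. This never exceeds $n_j/(1-\theta_j)$, however many surrogates are collected. Across levels, it can contribute the *arithmetic* mean with the same weights.

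Part (b) also identifies when little is at stake. If every $\rho_j\le0.7$, the gain over the best single-level pooling is below 12%.

### 5.2. A faster rate in finite samples

Part (c) suggests that the rate in $n$ can improve. We now prove this for a rule that is not told the split.

Suppose $S$ takes values in a known set of size $d$, and let the laws of $(S,R)$ be otherwise unrestricted. Condition on all $(Z_i,D_i)$, so that $1\le n_j\le N_j$ are now the realized counts. Put $L=\log(64MN^2/\delta)$. Let $\mathcal C$ be the set of tuples $(P_j')$ of laws of $(S,R)$ that have KS diameter at most $\epsilon$ and satisfy, for every $j$:

- $|\sqrt{P_j'(A)}-\sqrt{\hat P_j(A)}|\le2\sqrt{L/n_j}$ for all $A=\{S=s,R\in I\}$ with $I$ an interval, where $\hat P_j$ is the frequency among the labeled subjects of group $j$;
- $|\sqrt{P_j'(A)}-\sqrt{\bar P_j(A)}|\le2\sqrt{L/N_j}$ for all $A=\{S=s\}$, where $\bar P_j$ is the frequency among all subjects of group $j$.

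Define
$$\tilde r=\inf\{r:F_z'(r)\ge1-\alpha\text{ for all }(P_j')\in\mathcal C\},$$
with $\tilde r=\infty$ if $\mathcal C$ is empty. For the split (2), built from the quantiles of $F_z$, write
$$\mathcal V(w)=\sum_j\left\{E_j(f_j^Y)^2/n_j+E_j(f_j^S)^2/N_j\right\}.$$

**Theorem 5.2.**

*(a) Suppose the KS diameter is at most $\epsilon$. With probability at least $1-\delta$, we have $F_z(\tilde r)\ge1-\alpha$. If $F_z$ is continuous, then on the same event, for all $K\ge1$ and all arrays $w$ using at most $K$ levels,*
$$F_z(\tilde r)\le1-\alpha+C\left[\sqrt{MdKL\,\mathcal V(w)}+(1+\|w\|_1)\Big(\frac{dKL}{\min_jn_j}+\epsilon\Big)\right],$$
*where $C$ is an absolute constant.*

*(b) Suppose a rule is valid over all laws with $F_1(t)=\dots=F_M(t)=1-\alpha$ for some $t$. Under any reference law, with probability at least $0.9-\delta$, it overcovers by at least $v(1-\max_j\theta_j)/(8\sqrt n)$.*

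*(c) Suppose a rule is valid over all laws with $F_1=\dots=F_M$. Under any reference law, with probability at least $0.9-\delta$, it overcovers by at least $v/(10n)$.*

Part (b) covers every valid group-wise rule, with or without surrogates. It also covers every pooled rule whose guarantee needs agreement only at the threshold. In Example 6.2, the excess in (a) is $O(\log n/n)$ while (b) forces order $n^{-1/2}$. By (c), the faster rate is optimal up to the logarithm.

### 5.3. One group with a surrogate

Define a stationary Markov chain with $R_0\sim F$ as follows. With probability $\ell_1$, draw $R_{i+1}$ afresh from $F$. Otherwise draw $S$ given $R=R_i$, and then $R_{i+1}$ given $S$, both under $P_1$. Let $J$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $n/n_1$.

**Theorem 5.3.** *Under a reference law, suppose $S\perp R$ in groups $2,\dots,M$.*

*(a) The optimal variance is*
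$$\frac{V^*}{N}=\frac1n\,P(R_0\le r_\alpha<R_J).$$
*The optimal split gives group 1 the function $f_1(r)=E\{h(R_{J-1})\mid R_0=r\}$.*

*(b) Let $\sigma^2=(1-\ell_1)E_1\mathrm{var}_1\{F(R)\mid S\}+\ell_1/12$. Then*
$$\int_0^1\frac{V^*(\alpha)}N\,d\alpha\le\frac{\sigma}{\sqrt{2n_1n}}.$$

*(c) Suppose that $(\Phi^{-1}(F(R)),S)$ is bivariate normal in group 1 with correlation $\rho$, and that $\ell_1\le\tau^2$, where $\tau=\sqrt{1-\rho^2}$. Then, with constants depending only on $\alpha$,*
$$n^{\rm one}\asymp n+\frac{n_1}{\tau},\qquad n^*\asymp n+\frac{\sqrt{n_1n}}{\tau}.$$

*(d) If the chain is stochastically monotone, as it is in (c), then $s^*((0,1))\le q\sqrt{V^*}+2\kappa$ for every target group $z$.*

In the Gaussian case, group 1 estimates the mean of a smoothed indicator, which its surrogate predicts very well. The other groups correct for the smoothing. The surrogate then multiplies the *geometric mean* of $n_1$ and $n$, and for $n=n_1/\tau$ the gain is of order $\tau^{-1/2}$. By (d), imperfect clustering adds at most $2\epsilon$ to the coverage error.

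## 6. Worked examples

Let $R$ be uniform on $(0,1)$. Divide $(0,1-\alpha]$ into equal intervals $A_1,\dots,A_k$, and $(1-\alpha,1)$ into equal intervals $B_1,\dots,B_k$. All groups have the same size and the same label rate $\ell$.

**Example 6.1 (assays with complementary ranges).** Take $k=M$ and $g_j=h\,\mathbf 1_{A_j\cup B_j}$. In group $j$, let $S=\zeta g_j(R)$, where $\zeta$ is an independent Bernoulli$(\rho^2)$ variable. Each assay thus reports the side of the threshold only within its own range. Appendix A.5 shows that
$$\frac{n^{\rm one}}n=\frac{1}{1-(1-\lambda)/M},\qquad \frac{n^*}n=1+\frac{1/\lambda-1}{M}.\tag{6}$$
By symmetry, the weights of SAGCCI are the best single-level weights here.

*Table 1. Asymptotic effective sample size per label, computed from (6) with $\rho=1$ and $\ell=0.05$.*

| Groups | Clustering only | Surrogates, single level | Surrogates, all levels |
|---|---|---|---|
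| 2 | 1 | 1.90 | 10.50 |
| 3 | 1 | 1.46 | 7.33 |
| 10 | 1 | 1.10 | 2.90 |

**Example 6.2 (two weak surrogates that are jointly perfect).** Take $M=2$ and $k\ge2$. Let $s_1=i$ on $A_i\cup B_i$. Let $s_2=i-1$ on $A_i$ and $s_2=i$ on $B_i$. In group $j$, set $S=s_j(R)$.

In group 1, the surrogate is independent of the coverage indicator, so $\theta_1=0$. In group 2, only the values $0$ and $k$ are informative, and $\theta_2=1/k$. Nevertheless,
$$\mathbf 1(R\le r_\alpha)=s_1(R)-s_2(R).$$
After centering, this is a split using $2k-1$ levels, with $f_j^Y=0$ and $\mathcal V(w)\le k^2/N$.

Fix $k$ and $\delta$, and take $N=n^2$ and $\epsilon\le1/n$. By Theorem 5.2(a), $\tilde r$ overcovers by $O(\log n/n)$. By Theorem 5.2(b), every valid rule relying only on a shared target quantile overcovers by at least $v/(16\sqrt n)$ with probability at least $0.9-\delta$.

## 7. Discussion

Within a cluster, a surrogate cannot be judged by how well it predicts coverage in its own group. The first surrogate in Example 6.2 has no value by that measure, yet it is half of a jointly perfect pair.

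The results have several limits. The cluster and the tolerance $\epsilon$ are taken as given, and the efficiency statements assume continuous scores. Theorem 4.3 is asymptotic. Section 5 excludes covariate-dependent labeling, and the constants in Theorem 5.2 are conservative. The examples of Section 6 are extremal constructions, and we report no experiments. Theorem 5.1(b) shows that large gains require a high maximal correlation and a low label rate in some group. A finite-sample analogue of Theorem 5.2 for continuous surrogates under covariate shift remains open.

## A. Proofs

### A.1. Basic identities

Let $\mathcal H$ be the space of tuples $\gamma=(\gamma_j)$ with $\gamma_j\in L^2_0(P_j)$. Put
$$\xi_\gamma=(1-D)\gamma_Z^X+\gamma_Z^S+D\gamma_Z^Y.$$
By Assumption 4.2, components of different types are orthogonal, and $E\{\mathbf 1(Z=j)(1-e)g\}=p_jE_jg$. Hence
$$E\xi_\gamma\xi_{\gamma'}=\sum_jp_jE_j\left\{\gamma_j^X\gamma_j'^X+(1-e)^{-1}\gamma_j^S\gamma_j'^S+\pi^{-1}\gamma_j^Y\gamma_j'^Y\right\}.$$
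Both $1-e$ and $\pi$ lie in $[c_0,1/c_0]$. This inner product therefore makes $\mathcal H$ a Hilbert space, with norm equivalent to the usual one.

The function $\psi_j(f)$ equals $\xi_\gamma$ for the tuple whose $j$th entry is $p_j^{-1}\{f^X+(1-e)f^S+\pi f^Y\}$ and whose other entries vanish. We call this tuple its *representer*; it is bounded when $f$ is. It follows that
$$E\psi_j(f)\xi_\gamma=E_j\{f(R)\gamma_j\},\qquad E\psi_j(f)^2=p_j^{-1}E_j\left\{(f^X)^2+(1-e)(f^S)^2+\pi(f^Y)^2\right\}.\tag{7}$$
In particular, $c_0I\le p_j\Sigma_j\le c_0^{-1}I$ on $L^2_0(F)$.

The $\psi_j$ have disjoint supports, and the $h_u$ span a dense subspace of $L_0^2(F)$. So $\inf_wE\Psi_w^2$ equals the minimum in (5). The first-order condition for that minimum is that $\Sigma_jf_j$ does not depend on $j$. Its solution is
$$f_j^*=\Sigma_j^{-1}\Big(\sum_k\Sigma_k^{-1}\Big)^{-1}h,\tag{8}$$
which gives the last expression in (5).

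### A.2. Proof of Theorem 4.3(a)

Fix $0\le s<s^*(\mathcal U)$.

**Duality.** For $\gamma\in\mathcal H$, let $H_j(u)=E_j\{\gamma_j\mathbf 1(R\le t_u)\}$. By (7),
$$s^*(\mathcal U)=\inf_w\ \max_{\|\xi_\gamma\|\le q}\Big\{H_z(1-\alpha)+\sum_{j,u}w_{ju}H_j(u)+\frac\kappa2\|w\|_1\Big\}.$$
The ball is weakly compact. The objective is affine and weakly continuous in $\gamma$, and convex in $w$. Under these conditions, the minimax theorem of Fan (1953) gives a $\gamma$ in the ball for which the objective is at least $s^*(\mathcal U)$ for every $w$.

Taking $w=0$ gives $H_z(1-\alpha)\ge s^*(\mathcal U)$. Taking $w_{ju}=-w_{ku}\to\pm\infty$, with all other entries zero, gives $|H_j(u)-H_k(u)|\le\kappa$ for $u\in\mathcal U$.

**A bounded direction.** We claim that some bounded $\gamma\in\mathcal H$ satisfies
$$\|\xi_\gamma\|<q,\qquad H_z(1-\alpha)>s,\qquad |H_j(u)-H_k(u)|\le\kappa\quad(u\in\mathcal U).\tag{9}$$
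First multiply the $\gamma$ above by a constant slightly below one, so that (9) holds.

If $\mathcal U$ is finite, project $\gamma$ onto the span of the representers of $\psi_j(h_u)$, for $j\le M$ and $u\in\mathcal U\cup\{1-\alpha\}$. The projection is bounded, has no larger norm, and has the same values $H_j(u)$ at these levels.

If $\mathcal U=(0,1)$, let $\beta_j=E_j(\gamma_j\mid R)$, and let $[\cdot]_B$ denote truncation to $[-B,B]$. Replace $\gamma_j$ by
$$[\beta_j]_B-E_j[\beta_j]_B+[\gamma_j-\beta_j]_B-E_j([\gamma_j-\beta_j]_B\mid R).$$
As $B\to\infty$, this converges to $\gamma_j$ in $L^2$, so the functions $H_j$ converge uniformly. If $\kappa>0$, the scaling left slack in every constraint, so (9) holds for large $B$. If $\kappa=0$, the $\beta_j$ coincide $F$-almost everywhere. The new conditional means $[\beta_j]_B-E_j[\beta_j]_B$ then coincide too, so the equality constraints hold exactly. This proves the claim.

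**Two laws.** For $x=\pm N^{-1/2}$, define $P_\pm$ by
$$\frac{dP_\pm}{dP_0}=(1-D)(1+x\gamma_Z)+D\,\frac{1+x\gamma_Z}{1+x\gamma_Z^X}.$$
The conditional law of $(S,Y)$ given $(Z,X,D)$ is tilted by the same factor for both values of $D$, so Assumption 4.2 is preserved. Also, $F_j^{P_\pm}(t_u)=u+xH_j(u)$. Hence $P_\pm\in\mathcal P_N(b,\mathcal U)$ for some $b$ and all large $N$.

The likelihood ratio of one observation is $1+x\xi_\gamma+O(1/N)$, uniformly. By the central limit theorem, the log likelihood ratio of the sample under $P_+$ against $P_-$ converges under $P_\pm$ to $\mathcal N(\pm2\|\xi_\gamma\|^2,4\|\xi_\gamma\|^2)$. The Neyman–Pearson lemma gives, for any rule,
$$\liminf_N\{P_+(\hat r\ge r_\alpha)+P_-(\hat r<r_\alpha)\}\ge2\Phi(-\|\xi_\gamma\|)>2\delta.$$
Under $P_+$, the first event implies overcoverage by more than $s/\sqrt N$. Under $P_-$, the second implies undercoverage by more than $s/\sqrt N$. So (4) fails. ∎

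### A.3. Proof of Theorem 4.3(b) and (c)

Write $\psi_{j,r}=\{\varphi_{j,r}-\mathbf 1(Z=j,D=0)F(r)\}/p_j$. This equals $\psi_j(\mathbf 1(\cdot\le r))$.

**Expansion under $P_0$.** Let $P$ satisfy Assumption 4.2, with nuisance functions $(e,m_r,\tilde m_r)$. Let $\varphi'_{j,r}$ be built from other functions $(e',m_r',\tilde m_r')$. Conditioning on $(Z,X)$, and using $1-e'-e\pi'=\pi'(e'-e)$, gives the product remainder found by Gao et al. (2025):
$$E_P\varphi'_{j,r}-p_j^PF_j^P(r)=E_P\left[\mathbf 1(Z=j)(e'-e)\{m_r'-m_r+\pi'(\tilde m_r'-\tilde m_r)\}\right].\tag{10}$$
By (A1)–(A2), the remainder for the fitted functions is $o_P(N^{-1/2})$ uniformly in $r$.

A family of $[0,1]$-valued functions that is monotone in $r$ has $L^2$ bracketing numbers $O(\eta^{-2})$ at radius $\eta$. Given the training half, the classes $\{\varphi_{j,r}\}_r$ and $\{\hat\varphi_{j,r}-\varphi_{j,r}\}_r$ are therefore uniformly bounded, with bracketing numbers bounded by a fixed polynomial in $1/\eta$. The first class is Donsker. The second has $L^2$ radius $o_P(1)$, so its empirical process is uniformly $o_P(1)$ by the bracketing maximal inequality (van der Vaart, 1998, Theorem 19.5 and Lemma 19.36). Since $\hat p_j\to p_j$ in probability,
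$$\sup_r\left|\sqrt N\{\hat F_j(r)-F(r)\}-\sqrt N\,\mathbb P_N\psi_{j,r}\right|=o_P(1).\tag{11}$$
By (7), $\|\psi_{j,r}-\psi_{j,r'}\|^2\lesssim|F(r)-F(r')|$. The process $\sqrt N\,\mathbb P_N\psi_{j,r}$ is thus uniformly $O_P(1)$ and asymptotically equicontinuous in $F(r)$.

**Inversion.** Let $a_N=O_P(1)$ and $\hat t=\inf\{r:\hat F_z(r)\ge u+a_N/\sqrt N\}$. Put $y_N=a_N-\sqrt N\,\mathbb P_N\psi_z(h_u)$ and fix $\eta>0$. By (11) and equicontinuity, with probability tending to one, the inequality defining $\hat t$ fails whenever $\sqrt N\{F(r)-u\}<y_N-\eta$ and holds whenever $\sqrt N\{F(r)-u\}>y_N+\eta$. Since $F$ is continuous,
$$\sqrt N\{F(\hat t)-u\}=y_N+o_P(1).\tag{12}$$

**The weights.** By (12), $F(\hat t_u)\to u$ in probability. The bracketing bounds also give a uniform law of large numbers for the squared differences, so $\mathbb P_N\{\hat\psi_{ju}-\psi_j(h_u)\}^2=o_P(1)$. The criterion in Step 3 therefore converges pointwise in probability to the criterion in (3).

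The limit is coercive, by (7) and the linear independence of the $h_u$. It is also strictly convex. Indeed, $\Psi_{w'}=c\Psi_w$ forces $f_j'=cf_j$ for all $j$; summing over $j$ gives $c=1$, and so $w'=w$. Let $w^*$ be the unique minimizer. Minimizers and minima of convex random functions converge in probability when the functions converge pointwise to a limit with a unique minimizer (Newey & McFadden, 1994, Theorem 2.7 and its proof). Hence $\hat w\to w^*$ and $\hat s\to s^*(\mathcal U)$.

Because $\sum_j\hat w_{ju}=0$, the terms $F(\hat t_u)$ cancel from the correction in Step 4. Equations (11) and (12) now give
$$\sqrt N\{F(\hat r)-(1-\alpha)\}=-\sqrt N\,\mathbb P_N\Psi_{w^*}+o_P(1).\tag{13}$$

**Local laws.** Take any sequence $Q_N\in\mathcal P_N(b,\mathcal U)$. The likelihood ratio of the sample has second moment at most $\exp(b^2)$ under $P_0$, so (13) also holds under $Q_N$.

The nuisance functions of $Q_N$ and $P_0$ differ by $O(N^{-1/2})$ uniformly. Applying (10) with $P=Q_N$ gives
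$$E_{Q_N}\psi_j(h_u)=F_j^{Q_N}(t_u)-u+O(1/N).$$
Moreover, $dF_z^{Q_N}/dF=1+O(N^{-1/2})$. Hence $F_z^{Q_N}-F$ changes by $o_P(N^{-1/2})$ between $r_\alpha$ and $\hat r$. Substituting in (13),
$$\sqrt N\{F_z^{Q_N}(\hat r)-(1-\alpha)\}=-\sqrt N(\mathbb P_N-Q_N)\Psi_{w^*}-\sqrt N\sum_{j,u}w^*_{ju}F_j^{Q_N}(t_u)+o_P(1).$$

The first term converges to $\mathcal N(0,E\Psi_{w^*}^2)$, because $\Psi_{w^*}$ is bounded, and this variance is positive. For each $u$, the numbers $\sqrt NF_j^{Q_N}(t_u)$ lie in an interval of length $\kappa$, and the weights sum to zero. So the second term is at most $\kappa\|w^*\|_1/2$ in absolute value. This proves (4) with $s=s^*(\mathcal U)$. By (12), raising the level by $\hat s/\sqrt N$ adds $s^*(\mathcal U)+o_P(1)$ to the display, which gives asymptotic validity.

For (c), move each level of a near-optimal array to the nearest grid point. This does not increase $\|w\|_1$, and $u\mapsto\psi_j(h_u)$ is continuous in $L^2$. ∎

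### A.4. Proof of Corollary 4.4

(a) The criterion in (3) is convex. Its directional derivative at zero in direction $w$ is
$$qV_z^{-1/2}\sum_uw_{zu}C_z(u)+\frac\kappa2\|w\|_1.$$
We have $\frac12\sum_j|w_{ju}|\ge|w_{zu}|$, with equality when one other group carries the weight $-w_{zu}$. So some direction has a negative derivative exactly under the stated condition.

(b) The best single-level influence function is $V^{\rm one}\sum_j\psi_j(h)/V_j$. It is optimal over all arrays if and only if it is orthogonal to every $\psi_j(h_u)-\psi_k(h_u)$. This is the stated condition.

(c) Here each $\Sigma_j$ is a multiple of the identity. Let $c(u)=\langle h_u,h\rangle/v$, which lies in $[0,1]$. Replace $w$ by the array with weights $\sum_uc(u)w_{ju}$ at the single level $1-\alpha$. This projects each $f_j$ onto $h$, so it increases neither the variance nor $\|w\|_1$. ∎

### A.5. Proof of Theorem 5.1

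Define $T_jf=E_j[E_j\{f(R)\mid S\}\mid R]$ on $L_0^2(F)$. This operator is self-adjoint, with $0\le T_j\le\rho_j^2I$ and $\langle h,T_jh\rangle=\theta_jv$. Put $G_j=I-(1-\ell_j)T_j$. By (7),
$$\frac{E\psi_j(f)^2}{N}=\frac{E_j(f^S)^2}{N_j}+\frac{E_j(f^Y)^2}{n_j}=\frac{\langle f,G_jf\rangle}{n_j}.\tag{14}$$
Taking $f=h$ gives the formula for $n^{\rm one}$. The inequality $n^{\rm one}\le n^*$ is immediate from (5).

Let $\Lambda=\sum_jn_jG_j^{-1}$. By (5) and the Cauchy–Schwarz inequality,
$$n^*=\frac v{\langle h,\Lambda^{-1}h\rangle}\le\frac{\langle h,\Lambda h\rangle}v=\sum_j\frac{n_j\langle h,G_j^{-1}h\rangle}v.\tag{15}$$

**The bound in (a).** By convexity, $\{1-(1-\ell_j)x\}^{-1}\le1+(1/\ell_j-1)x$ on $[0,1]$. Apply this to $T_j$ in (15).

**The bound in (b).** The spectrum of $G_j$ lies in $[\lambda,1]$, so $G_j+\lambda G_j^{-1}\le(1+\lambda)I$. The arithmetic–geometric mean inequality then gives Kantorovich's inequality,
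$$\langle h,G_jh\rangle\langle h,G_j^{-1}h\rangle\le\frac{(1+\lambda)^2}{4\lambda}v^2.$$
Combine this with (15) and $n^{\rm one}=\sum_jn_jv/\langle h,G_jh\rangle$.

**Sharpness.** In Example 6.1, the $g_i$ have mean zero, disjoint supports and squared norm $v/M$, and they sum to $h$. In group $j$, we have $E_j(g_i\mid S)=\mathbf 1(i=j)S$. Hence $T_jg_i=\mathbf 1(i=j)\rho^2g_j$ and $\theta_j=\rho^2/M$.

The surrogate is a function of $(\zeta,\zeta R)$, whose maximal correlation with $R$ is $\rho$. Together with the eigenvalue just found, this gives $\rho_j=\rho$. Therefore $G_j^{-1}h=h+(1/\lambda-1)g_j$, and
$$\Lambda h=n\{1+(1/\lambda-1)/M\}h.$$
This proves (6). Taking $\rho=1$, so that $\lambda=\ell$, gives equality in (a). Taking $M=2$ gives equality in (b).

**Part (c).** By (14), $V^*$ is the minimum over splits of
$$\sum_j\{E_j(f_j^S)^2+\ell^{-1}E_j(f_j^Y)^2\}/P(Z=j).$$
A split with all $f_j^Y=0$ bounds this uniformly in $\ell$.

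Conversely, suppose $V^*$ stays bounded as $\ell\to0$. The minimizers are then bounded in $L^2$, and their components $f_j^Y$ tend to zero. The map $f\mapsto f^Y$ is bounded and linear, so any weak limit point is a split with all $f_j^Y=0$. The claim about $n^{\rm one}$ follows from its formula. ∎

### A.6. Proof of Theorem 5.2

**Validity.** We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets has at most $\mathbb S$ traces on any $2k$ points. For an i.i.d. sample of size $k$, with probability at least $1-\delta'$, every set $A$ in the class satisfies
$$|P(A)-\hat P(A)|\le2\sqrt{\max\{P(A),\hat P(A)\}\log(8\mathbb S/\delta')/k}.$$
This implies $|\sqrt{P(A)}-\sqrt{\hat P(A)}|\le2\sqrt{\log(8\mathbb S/\delta')/k}$.

Both classes in the definition of $\mathcal C$ have $\mathbb S\le1+k(2k+1)\le4N^2$. Take $\delta'=\delta/(2M)$. With probability at least $1-\delta$, the true tuple belongs to $\mathcal C$. On this event, right continuity gives $F_z(\tilde r)\ge1-\alpha$.

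**Overcoverage.** Stay on this event and take any $(P_j')\in\mathcal C$. For each constrained set $A$, with $k=n_j$ or $k=N_j$ as appropriate, we have $|\sqrt{P_j'(A)}-\sqrt{P_j(A)}|\le4\sqrt{L/k}$. Hence
$$|P_j'(A)-P_j(A)|\le8\sqrt{P_j(A)L/k}+16L/k.\tag{16}$$

Let $b_j$ be the sum of the absolute jumps of $f_j$, so that $\sum_jb_j\le1+\|w\|_1$. The function $f_j^Y$ is constant on each of at most $3dK$ cells $\{S=s,R\in I\}$. The function $f_j^S$ is constant on each of the $d$ cells $\{S=s\}$. Both are bounded by $b_j$; at surrogate values of probability zero, set $f_j^S=0$. Summing (16) over cells and applying Cauchy–Schwarz,
$$|(P_j'-P_j)f_j|\le8\sqrt{\frac{3dKL\,E_j(f_j^Y)^2}{n_j}}+8\sqrt{\frac{dL\,E_j(f_j^S)^2}{N_j}}+\frac{64\,dKL\,b_j}{n_j}.$$

Now $F_z'(r_\alpha)-F_z(r_\alpha)=\sum_j(P_z'-P_z)f_j$. By the KS bounds, replacing $z$ with $j$ in the $j$th term changes it by at most $2\epsilon b_j$. Summing over $j$ gives $|F_z'(r_\alpha)-(1-\alpha)|\le\Delta$, where $\Delta$ is an absolute constant times the bracket in the theorem.

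Let $x=2\Delta+96dL/n_z$. If $x\ge\alpha$, the claimed bound is trivial. Otherwise choose $r$ with $F_z(r)=1-\alpha+x$. Applying (16) to the $d$ cells $\{S=s,\ r_\alpha<R\le r\}$ gives
$$F_z'(r)-F_z'(r_\alpha)\ge x-8\sqrt{dLx/n_z}-16dL/n_z\ge x/2-48dL/n_z=\Delta.$$
Thus $F_z'(r)\ge1-\alpha$ throughout $\mathcal C$. It follows that $\tilde r\le r$ and $F_z(\tilde r)\le1-\alpha+x$, which proves (a).

**Part (b).** Let $\omega=v(1-\max_j\theta_j)$, which we may assume is positive. Put $x=\omega/(8\sqrt n)$ and $u=1-\alpha+x<1$. In group $j$, let $g=h_u^Y$. Then $|g|\le1$. Since $\|h^Y\|\ge\sqrt\omega$ and $\|h_u-h\|\le\sqrt x$, we have
$$E_jg^2\ge(\sqrt\omega-\sqrt x)^2\ge\omega/4.$$

Define $dP_j'/dP_j=1-xg/E_jg^2$, which is at least $1/2$. This leaves the law of $S$ unchanged and gives $F_j'(t_u)=1-\alpha$ for all $j$. The rule is therefore valid under $P'$. As $F_z'(r)<1-\alpha$ for $r<t_u$, we obtain $P'(\hat r\ge t_u)\ge1-\delta$.

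Only labeled subjects distinguish the two laws. The $\chi^2$ divergence between the samples is at most $\exp(4nx^2/\omega)-1\le\exp(1/64)-1$, so their total variation distance is below $0.1$. Under the reference law, $F(\hat r)\ge u$ thus has probability at least $0.9-\delta$.

**Part (c).** Put $x=\alpha/(10n)$ and $u=(1-\alpha)/(1-x)<1$. In every group, independently with probability $x$, replace $R$ by a draw from a fixed law supported above $t_u$, leaving $S$ unchanged. The groups still share a score distribution $F'$, and $F'(r)<1-\alpha$ for $r<t_u$.

The samples are within total variation distance $nx\le0.1$. As in (b), $F(\hat r)\ge u$ with probability at least $0.9-\delta$. Finally, $u\ge1-\alpha+v/(10n)$. ∎

### A.7. Proof of Theorem 5.3

(a) On $L_0^2(F)$, the chain has transition operator $\Gamma=(1-\ell_1)T_1$. Put $a=n_1/n$. Since $T_j=0$ for $j\ge2$,
$$\Lambda^{-1}=\{n_1(I-\Gamma)^{-1}+(n-n_1)I\}^{-1}=\frac1n(I-\Gamma)\{I-(1-a)\Gamma\}^{-1}=\frac1n\left(I-E\,\Gamma^J\right).$$
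The last step uses $Ex^J=ax/\{1-(1-a)x\}$. By stationarity, $\langle h,(I-\Gamma^i)h\rangle=P(R_0\le r_\alpha<R_i)$. Since $V^*/N=\langle h,\Lambda^{-1}h\rangle$, the variance formula follows.

By (8),
$$f_1^*=a\{I-(1-a)\Gamma\}^{-1}h=E\,\Gamma^{J-1}h,\qquad f_j^*=\frac{n_j}{n-n_1}(h-f_1^*)\quad(j\ge2).\tag{17}$$

(b) Let $U_i=F(R_i)$ and $g=F-1/2$. Then $\langle g,(I-\Gamma)g\rangle=\sigma^2$. Because $1-x^i\le i(1-x)$ on $[0,1]$,
$$E(U_i-U_0)^2=2\langle g,(I-\Gamma^i)g\rangle\le2i\sigma^2.$$
This is the Markov type inequality of Ball (1992). Integrating (a) over $\alpha$ gives
$$\int_0^1\frac{V^*(\alpha)}N\,d\alpha=\frac{E(U_J-U_0)_+}{n}=\frac{E|U_J-U_0|}{2n}\le\frac{\sqrt{2\sigma^2n/n_1}}{2n}=\frac{\sigma}{\sqrt{2n_1n}}.$$

(c) Let $y=\Phi^{-1}(1-\alpha)$. For standard normal variables $\xi,\xi'$ with correlation $x\in[0,1]$, the identity of Plackett (1954) gives
$$\chi(x):=P(\xi\le y<\xi')=\frac1{2\pi}\int_x^1\frac{\exp\{-y^2/(1+t)\}}{\sqrt{1-t^2}}\,dt\asymp\sqrt{1-x}.$$
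After $i$ steps without a fresh draw, the normal scores have correlation $\rho^{2i}$. Hence
$$P(R_0\le r_\alpha<R_i)=\{1-(1-\ell_1)^i\}v+(1-\ell_1)^i\chi(\rho^{2i}).$$
Here $\chi\le v$ and $\chi(\rho^{2i})\asymp\min(1,\tau\sqrt i)$. Also, $1-(1-\ell_1)^i\le\min(1,i\tau^2)$. The crossing probability is therefore of order $\min(1,\tau\sqrt i)$.

By (14), $n^{\rm one}=n-n_1+n_1v/P(R_0\le r_\alpha<R_1)$, which is of order $n+n_1/\tau$. Jensen's inequality and $P\{J\ge1/(2a)\}\ge1/2$ give $E\min(1,\tau\sqrt J)\asymp\min(1,\tau/\sqrt a)$. With (a), this yields the order of $n^*$.

(d) By monotonicity, $f_1^*$ is nonincreasing with oscillation at most one. It is thus an $L^2$ limit of finite sums $\sum_uc_uh_u$ with $c_u\ge0$ and $\sum_uc_u\le1$. Use such a sum as $f_1$, and define the other $f_j$ as in (17).

If $z=1$, group 1 contributes at most 2 to $\|w\|_1$, and the other groups together contribute at most 2. If $z\ne1$, group 1 contributes at most 1. Group $z$ also contributes at most 1, because $h-f_z$ is a convex combination of $h$ and $f_1$. The remaining groups contribute at most 2.

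In both cases $\|w\|_1\le4$, and $E\Psi_w^2\to V^*$ along the approximation. The claim follows from (3). ∎
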